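\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\textsc{Opt}}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\EE}{\mathbb{E}}

\title{A Simpler Proof for Online Learning with Budget-Balancing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial Bandits with Knapsacks problem, a learner collects rewards under bandit feedback while spending from a fixed budget. \citet{braverman25} proved that their algorithm \texttt{LagrangianEMD} has sublinear regret against strategies whose spending is close, in Earth Mover's Distance (EMD), to a sub-pacing pattern. Their proof handles the benchmark's spending by summation by parts and the learner's spending by the regret bound for online gradient descent.

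We give a simpler proof of the same theorem, for the same algorithm, that needs neither step. Up to scaling, the Lagrange multiplier is the learner's backlog of overspending. We subtract the benchmark's backlog from it and apply the Cauchy--Schwarz inequality to the difference. The resulting inequality accounts for the spending of both sides and for the reward lost when the budget runs out.
\end{abstract}

\noindent\textbf{Keywords:} Bandits with Knapsacks $\cdot$ Budget Pacing $\cdot$ Virtual Queues

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly picks an action and sees only the outcome of that action. The Bandits with Knapsacks (BwK) model of \citet{badanidiyuru18} adds a cost to every action and a budget for the whole horizon. When rewards and costs are adversarial, the learner cannot tell whether money is worth more now or later. \citet{immorlica22} showed that this ``spend or save'' dilemma forces linear regret against the best fixed distribution over actions.

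\citet{braverman25} recovered sublinear regret by restricting the benchmark to strategies that spend at a roughly controlled rate. The purpose of this paper is to simplify the proof of their main theorem.

\subsection{Benchmark and Results}

A spending pattern is sub-pacing if no round uses more than a $1/T$ share of the budget. Given a set $F$ of strategies, the benchmark $\opt_{D,F}$ is the best reward of a strategy in $F$ whose spending lies within EMD $D$ of such a pattern. The algorithm \texttt{LagrangianEMD} charges a price $\lambda_t$ per unit of cost and runs a bandit algorithm on the priced rewards. It updates the price by online gradient descent (OGD) with step size $\eta$.

\smallskip
\noindent{\bf Theorem \ref{thm:main} (restated, informal; \citealp{braverman25}).}
If rewards are at most a constant multiple of costs, then for a fixed set of actions,
\[
    \opt_{D,F} - \texttt{LagrangianEMD} \leq O(\sqrt{T \log |F|} + \sqrt{D}).
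\]

Any proof starts from the guarantee of the bandit algorithm. What remains is to show that the benchmark does not pay much more than the learner at the prices $\lambda_t$, and to account for the reward lost after the budget runs out. The original proof compares each side separately with uniform spending. For the benchmark, it uses summation by parts and H\"older's inequality. For the learner, it invokes the OGD regret theorem with a comparator price that offsets the lost reward.

We compare the two sides directly. Let $q_t = \lambda_{t+1}/\eta$ be the learner's backlog, and let $z_t$ be the benchmark's cumulative spending in excess of its sub-pacing pattern. The EMD condition says exactly that $\sum_t |z_t| \leq D$. Ignore for a moment the projection in OGD, and suppose the pattern is uniform. The uniform rate then cancels from $u_t = q_t - z_t$, and in round $t$ the benchmark outspends the learner by $u_{t-1} - u_t$. The total excess, weighted by the backlog, is
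\[
    \sum_t q_t (u_{t-1} - u_t) = \sum_t u_t (u_{t-1} - u_t) + \sum_t z_t (u_{t-1} - u_t).
\]
The first sum on the right is at most $0$ by Cauchy--Schwarz. The second is at most $2D$ because $u$ moves by at most $2$ per round. When we restore the projection, it adds one term to the left side, and that term covers the lost reward up to $O(\sqrt{T}+\sqrt{D})$.

The proof therefore needs no regret bound for the dual player, no comparator price, and no summation by parts. Like the original, it uses the standard guarantee for the bandit algorithm EXP4-IX. It uses no other outside result, and Appendix~\ref{app:exp4} includes a short proof of that one.

\section{Related Work}

\subsection{Bandits with Knapsacks}

The benchmark, the algorithm and the theorem are all due to \citet{braverman25}, whose proof is the only earlier one we know. Their algorithm follows the Lagrangian approach of \citet{immorlica22} and \citet{castiglioni22}. Paying for early stopping at the highest price is a standard idea; see also \citet{balseiro23}. It is usually carried out by choosing a comparator for the dual player according to whether the budget runs out. The printed proof of \citet{braverman25} uses only the highest price as comparator. This suits runs that exhaust the budget, and the remaining runs need a routine second application of the OGD bound with comparator $0$. Our computation is the same for both kinds of run.

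The closest idea to ours appears in the sequel \citet{braverman26}. Their algorithm measures its spending against a mixture of the experts, in place of a fixed baseline, inside a single potential. They obtain optimal full-information bounds in terms of the largest deviation in cumulative spending. Those bounds concern a different algorithm and recover the EMD term only up to a factor $\sqrt{\log |F|}$, so they do not contain Theorem~\ref{thm:main}. We make the comparison with an expert only in the analysis and leave the algorithm unchanged.

\subsection{Online Optimization with Constraints}

Reading a multiplier as a virtual queue and tracking its square is the drift-plus-penalty method. \citet{neely10} applies it on arbitrary sample paths against a benchmark that plans over windows. \citet{liakopoulos19} study online convex optimization against comparators that meet the budget on every window. Our use of Cauchy--Schwarz is a quadratic drift argument of this kind, applied to the difference of two queues. Expanding $(q_t - z_t)^2$ would bring back both the square in the analysis of OGD \citep{zinkevich03} and the product behind summation by parts. The saving comes from leaving it unexpanded.

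\section{Bandits with Knapsacks and the EMD Benchmark}

\subsection{Problem Formulation and Assumptions}

There are $T$ rounds, a budget $B \in [0,T]$, and a finite action set $A$. We write $\rho = B/T$. Round $t$ has reward and cost functions $r_t, c_t : A \to [0,1]$, which are fixed before the learner draws her action $a_t$. She observes only $r_t(a_t)$ and $c_t(a_t)$. A null action in $A$ has zero reward and zero cost. Functions on $A$ extend linearly to the set $\Delta(A)$ of distributions over $A$.

We assume that $r_t(a) \leq \alpha\, c_t(a)$ for all $t$ and $a$. We take $\alpha > 0$, since otherwise every reward vanishes. Logarithms are natural, and $v^+ = \max\{v,0\}$.

\subsection{The Benchmark and Regret Definition}

A strategy is a sequence $x \in \Delta(A)^T$. It belongs to $G(D)$ if there are $d_1, \dots, d_T \in [0,\rho]$ with $\sum_t d_t = \sum_t c_t(x_t)$ and
\begin{equation}\label{eq:emd}
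    \sum_{t=1}^T \Bigl| \sum_{i=1}^t \bigl(c_i(x_i) - d_i\bigr) \Bigr| \leq D.
\end{equation}
The left side is the unnormalized EMD between the two spending patterns. For a finite set $F$ of strategies that meets $G(D)$, let
\[
    \opt_{D,F} = \max_{x \in F \cap G(D)} \sum_{t=1}^T r_t(x_t).
\]

The learner follows her algorithm for $S$ rounds and then plays the null action. All we use about the stopping rule is that
\begin{equation}\label{eq:stop}
    S = T \quad \text{or} \quad \sum_{t=1}^S c_t(a_t) > B - 1.
\end{equation}
This holds if she stops once less than one unit of budget remains. It also holds if $S$ is the last round in which the total cost is at most $B$, as in \citet{braverman25}. Her regret is
\[
    \reg = \opt_{D,F} - \sum_{t=1}^S r_t(a_t).
\]
In the analysis, $a_t$ for $t > S$ denotes the action the algorithm would have drawn had it kept running.

\subsection{The Primal Algorithm}

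Let $|F| \geq 2$ and $\gamma = \sqrt{\log |F| / (2T|A|)}$. EXP4-IX maintains a distribution $P_t$ on $F$, starting from the uniform one. It draws $a_t$ from $p_t = \sum_{x \in F} P_t(x)\, x_t$, observes a loss $\ell_t(a_t)$, and sets
\[
    P_{t+1}(x) \propto P_t(x)\, e^{-x_t(a_t)\, y_t}, \qquad y_t = \frac{2\gamma\, \ell_t(a_t)}{p_t(a_t) + \gamma}.
\]

\begin{lemma}[{\citealp[Theorem 2]{neu15}}, with constants rounded up]\label{lem:exp4}
Suppose each $\ell_t : A \to [0,1]$ is chosen before $a_t$ is drawn, possibly depending on the past. For every $\delta \in (0,1)$, with probability at least $1-\delta$,
\[
    \max_{x \in F} \sum_{t=1}^T \bigl(\ell_t(a_t) - \ell_t(x_t)\bigr) \leq 9 \sqrt{T |A| \log |F|}\, \log(2/\delta).
\]
\end{lemma}

\section{Analysis of Algorithm \texttt{LagrangianEMD}}

Algorithm~\ref{alg:main} is the algorithm of \citet{braverman25} with price cap $\alpha$. We have written out the OGD step and the rescaling of rewards to losses. The loss $\ell_t$ lies in $[0,1]$ because $-\alpha \leq g_t(a) \leq (\alpha - \lambda_t)\, c_t(a) + \lambda_t \rho \leq \alpha$.

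\begin{algorithm}[h]
    \caption{\texttt{LagrangianEMD}}\label{alg:main}
    \DontPrintSemicolon
    \KwIn{$B$, $T$, $\alpha$, $D$, $F$}
    Set $M = \sqrt{\max\{D,T\}}$, $\eta = \alpha/M$ and $\lambda_1 = 0$, and start EXP4-IX on $F$\;
    \For{$t = 1, \dots, T$}{
        Draw $a_t$ from EXP4-IX and observe $r_t(a_t)$ and $c_t(a_t)$\;
        Give EXP4-IX the loss $\ell_t(a_t) = (\alpha - g_t(a_t))/(2\alpha)$, where $g_t(a) = r_t(a) + \lambda_t(\rho - c_t(a))$\;
        Let $\lambda_{t+1}$ be the point of $[0,\alpha]$ nearest to $\lambda_t + \eta\,(c_t(a_t) - \rho)$\;
    }
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $D \geq 0$ and $|F| \geq 2$, and suppose that $r_t(a) \leq \alpha\, c_t(a)$ for all $t$ and $a$. Follow \texttt{LagrangianEMD} until the budget runs out, and play the null action afterwards. For every $\delta \in (0,1)$, with probability at least $1 - \delta$,
\[
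    \reg \leq 18 \alpha \sqrt{T |A| \log |F|}\, \log(2/\delta) + 5 \alpha \sqrt{\max\{D,T\}}.
\]
\end{theorem}

\noindent\textbf{Remark.}
The algorithm does not depend on $\delta$. For $\delta \leq 1/2$, the bound is $\alpha \cdot O(\sqrt{T|A|\log|F|}\,\log(1/\delta) + \sqrt{D})$, which is Theorem~1 of \citet{braverman25}. As usual, the logarithms inside $O(\cdot)$ are read as at least a positive constant. With that reading, the bound also covers $\delta > 1/2$, and it covers $|F| = 1$ by listing the strategy twice.

\begin{proof}
Let $x^*$ attain $\opt_{D,F}$, and let $(d_t)_t$ be its pattern in~\eqref{eq:emd}. Write
\[
    e_t = c_t(x^*_t) - c_t(a_t), \qquad R = \sum_{t=1}^T \bigl(g_t(x^*_t) - g_t(a_t)\bigr).
\]
By Lemma~\ref{lem:exp4}, $R \leq 18\alpha\sqrt{T|A|\log|F|}\,\log(2/\delta)$ with probability at least $1-\delta$. It suffices to show that, on every run,
\begin{equation}\label{eq:pathwise}
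    \reg \leq R + 5\alpha M.
\end{equation}

For $0 \leq t \leq T$, define the two backlogs and their difference by
\[
    q_t = \lambda_{t+1}/\eta, \qquad z_t = \sum_{i=1}^t \bigl(c_i(x^*_i) - d_i\bigr), \qquad u_t = q_t - z_t.
\]
Both backlogs start at $0$ and move by at most $1$ per round. The price update reads
\begin{equation}\label{eq:queue}
    q_t = q_{t-1} + c_t(a_t) - \rho - s_t,
\end{equation}
where $s_t$ is the signed amount cut off by the projection onto $[0,M]$. Hence $u_{t-1} - u_t = e_t + s_t + (\rho - d_t) \geq e_t + s_t$. Multiplying by $q_t = u_t + z_t \geq 0$ and summing gives
\begin{equation}\label{eq:key}
    \sum_{t=1}^T q_t (e_t + s_t) \leq \sum_{t=1}^T u_t (u_{t-1} - u_t) + \sum_{t=1}^T z_t (u_{t-1} - u_t) \leq 0 + 2D.
\end{equation}
Indeed, $\sum_t u_t u_{t-1} \leq \sum_t u_t^2$ by Cauchy--Schwarz and $u_0 = 0$, while $|u_{t-1} - u_t| \leq 2$ and $\sum_t |z_t| \leq D$.

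Next we bound the cost of the unplayed rounds. We have $s_t > 0$ only if $q_t = M$, and $s_t < 0$ only if $q_t = 0$, so $q_t s_t = M s_t^+$. Summing~\eqref{eq:queue} gives $\sum_t c_t(a_t) - B = q_T + \sum_t s_t$. By~\eqref{eq:stop},
\begin{equation}\label{eq:tail}
    \sum_{t > S} c_t(a_t) \leq \Bigl(1 + q_T + \sum_{t=1}^T s_t\Bigr)^+ \leq 1 + M + \frac{1}{M} \sum_{t=1}^T q_t s_t.
\end{equation}
Therefore
\begin{align*}
    \reg
    &= R + \eta \sum_{t=1}^T q_{t-1} e_t + \sum_{t > S} r_t(a_t) \tag{definition of $R$; $\lambda_t = \eta q_{t-1}$} \\
    &\leq R + \eta T + \eta \sum_{t=1}^T q_t e_t + \alpha \sum_{t > S} c_t(a_t) \tag{$|q_t - q_{t-1}|, |e_t| \leq 1$; $r_t \leq \alpha c_t$} \\
    &\leq R + \eta (T + 2D) + \alpha (1 + M). \tag{by \eqref{eq:tail} and \eqref{eq:key}; $\eta = \alpha/M$}
\end{align*}
Since $T + 2D \leq 3M^2$ and $M \geq 1$, this proves~\eqref{eq:pathwise}.
\end{proof}

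\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, $\EE[\reg] \leq \alpha \cdot O(\sqrt{T|A|\log|F|} + \sqrt{D})$.
\end{corollary}

\begin{proof}
The theorem bounds every quantile of the regret. Integrate that bound over $\delta \in (0,1)$, using $\int_0^1 \log(2/\delta)\,\mathrm{d}\delta = 1 + \log 2$.
\end{proof}

\section{Application to Pacing over Windows}

The proof of~\eqref{eq:pathwise} does not use how the actions were chosen. It holds for any primal algorithm and any $x^* \in G(D)$, with the regret measured against $x^*$. As an example, we recover the bound for the efficient algorithm \texttt{LagrangianDIw}, which \citet[Appendix C]{braverman25} prove separately by Lagrangian duality.

Suppose $|A| \geq 2$ and $w$ divides $T$, and cut the horizon into windows of length $w$. The benchmark plays one distribution per window and spends at most $\rho w$ in each. \texttt{LagrangianDIw} is Algorithm~\ref{alg:main} with $D = wT$ and a different primal algorithm. In every window it restarts EXP4-IX with horizon $w$ on the $|A|$ strategies that repeat a single action.

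\begin{corollary}
For every $\delta \in (0,1)$, with probability at least $1-\delta$, the regret of \texttt{LagrangianDIw} against this benchmark is at most
\[
    18\alpha\, T \sqrt{|A| \log |A| / w}\; \log\bigl(2T/(w\delta)\bigr) + 5\alpha\sqrt{wT}.
\]
\end{corollary}

\begin{proof}
Let $x^*$ be the best benchmark strategy, and let $d_t$ be its average spending in the window containing $t$. Then $d_t \in [0,\rho]$, and $z_t$ vanishes at the end of each window. Thus $|z_t| \leq w$ and $x^* \in G(wT)$. Within a window, the $g$-reward of a fixed distribution is at most that of the best action. So we can bound $R$ by applying Lemma~\ref{lem:exp4} in each of the $T/w$ windows with failure probability $w\delta/T$. The claim follows from~\eqref{eq:pathwise}.
\end{proof}

\appendix

\section{Complete Proof of Lemma~\ref{lem:exp4}}\label{app:exp4}

Readers who accept the published bound, as the original proof does, can skip this appendix. The argument is that of \citet{neu15}, with his two concentration steps merged into one exponential moment. The use of $v/(1+v/2) \leq \log(1+v)$ for $v \geq 0$ is his.

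\begin{proof}
Put $K = |A|$ and $N = |F|$, so that $\log N = 2\gamma^2 KT$. Let $L(x) = \sum_t (\ell_t(a_t) - \ell_t(x_t))$. We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:ix}
    \max_{x \in F} L(x) \leq \frac{3 \log N + \log(1/\delta)}{\gamma}.
\end{equation}
For $N \geq 2$, the right side is at most $(3\sqrt{2}/\log 2)\sqrt{TK\log N}\,\log(2/\delta)$, so this implies the lemma. If $\gamma > 1/3$, the right side of~\eqref{eq:ix} is at least $6\gamma KT > T$ and there is nothing to prove. Assume $\gamma \leq 1/3$.

Within round $t$, abbreviate $p = p_t(a_t)$ and $\ell = \ell_t(a_t)$. Let $W_t = \sum_x P_t(x) e^{-x_t(a_t) y_t}$ be the normalizer of the update. For $\theta \in [0,1]$ and $y \geq 0$, convexity gives $e^{-\theta y} \leq 1 - \theta(1 - e^{-y}) \leq 1 - \theta y/(1+y)$. Hence
\[
    -\log W_t \geq \frac{p\, y_t}{1 + y_t} = \frac{2\gamma \ell\, p}{p + \gamma + 2\gamma\ell} \geq \frac{2\gamma \ell\, p}{p + 3\gamma} \geq 2\gamma \ell - 3\gamma y_t.
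\]
Fix $x \in F$ and put $\theta_t(a) = (x_t(a) + 3\gamma)/2 \in [0,1]$. Taking logarithms in $1 \geq P_{T+1}(x) = N^{-1} \prod_t \bigl(e^{-x_t(a_t) y_t}/W_t\bigr)$ yields
\begin{equation}\label{eq:weights}
    \gamma \sum_{t=1}^T \ell_t(a_t) \leq \tfrac12 \log N + \sum_{t=1}^T \theta_t(a_t)\, y_t.
\end{equation}
With $v = 2\gamma\ell/p$, we have $y_t \leq v/(1+v/2) \leq \log(1+v)$. So $e^{\theta y_t} \leq (1+v)^\theta \leq 1 + \theta v$ for $\theta \in [0,1]$. Conditionally on the past and on $\ell_t$,
\[
    \EE\bigl[e^{\theta_t(a_t) y_t}\bigr] \leq 1 + 2\gamma \sum_{a \in A} \theta_t(a)\, \ell_t(a) \leq \exp\bigl(\gamma\, \ell_t(x_t) + 3\gamma^2 K\bigr).
\]
Applying this round by round and using~\eqref{eq:weights}, we get $\EE[e^{\gamma L(x)}] \leq N^{1/2} e^{3\gamma^2 KT} = N^2$. Thus $\EE[e^{\gamma \max_x L(x)}] \leq N^3$, and Markov's inequality gives~\eqref{eq:ix}.
\end{proof}

\end{document}
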